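# THE MINIMUM NUMBER OF TAPS OF A SHARP LOWPASS FILTER WITH UNEQUAL RIPPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, to first order as the transition width $\Delta$ tends to zero, the least number of non-zero coefficients of an FIR lowpass filter with cutoff $\omega_c$, passband ripple $\Delta^\alpha$ and stopband ripple $\Delta^\beta$. The parameters are fixed, with $0<\alpha<\beta$ and $\beta>1/2$. The number is $(\Phi+o(1))\Delta^{-1}\log(1/\Delta)$, where $\Phi$ is the value of a variational problem. For $\alpha>1/2$ the lower bound requires $\omega_c/\pi$ to be irrational. For $\alpha\le1/2$, and for a constant passband ripple, we find the coefficient in closed form. It is proportional to the width of the stopband, so the sparsest filter can beat the shortest one by an arbitrarily large constant factor. Under the same conditions, a randomized algorithm running in time polynomial in $1/\Delta$ comes within any fixed factor $1+\epsilon$ of the optimum.

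## 1. INTRODUCTION

A *tap* of a real FIR filter $H(\omega)=\sum_n h(n)e^{-in\omega}$ is a non-zero coefficient $h(n)$. The *sparse lowpass design problem* is to find the filter with the fewest taps, of any length, satisfying

$$|H(\omega)-1|\le\delta_p\ \ (|\omega|\le\omega_c-\tfrac\Delta2),\qquad |H(\omega)|\le\delta_s\ \ (\omega_c+\tfrac\Delta2\le|\omega|\le\pi).\tag{1}$$

Denote the minimum by $s(\Delta)$. Harikumar, Couvreur and Bresler [1] treated sparse filter design as a search for the sparsest element of a convex set, and reported that a fast heuristic matched mixed-integer programming [2] in simulations. Later heuristics [3, 4] are also assessed by experiment. This leaves two questions: how many taps are needed, and can a fast algorithm provably reach that number?

For the *length* of a filter there is Kaiser's empirical formula [5], with rigorous counterparts for equal ripples [6, 7]. These do not involve the widths of the bands. For the number of terms, random thinning [8], nonlinear trigonometric approximation [9] and Turán-type inequalities [10] give estimates up to constants or logarithms. We know of no sharp result for (1) with unequal ripples, the usual form of a specification.

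We answer both questions asymptotically, under the conditions stated in the abstract. The simplest case is a constant $\delta_p\in(0,1)$ and $\delta_s=\Delta^\beta$ with $\beta>1/2$. Then, for every fixed cutoff,

$$s(\Delta)\sim\frac4\pi\Big(1-\frac{\omega_c}{\pi}\Big)\frac{\log^2(\sqrt\Delta/\delta_s)}{\Delta\,\log(1/\delta_s)}.\tag{2}$$

Deleting taps creates noise, and unequal ripples allow this noise to be steered into the passband. Our algorithm does so by placing the taps in randomly shifted bursts. The lower bound shows that no other arrangement is better to first order.

Several ingredients are classical. The bursts combine multicoset patterns [11], outer functions and random thinning [8]. The role of the stopband width is suggested by Landau's density theorem [12]. We also use Hörmander's $L^2$ estimate [13], compactness of subharmonic functions [14], and Talenti-type symmetrization in its fractional form [15].

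## 2. THE NUMBER OF TAPS

Fix $\omega_c\in(0,\pi)$ and exponents $0\le\alpha<\beta$ with $\beta>1/2$. Let $\delta_s=\Delta^\beta$ and $\delta_p=\Delta^\alpha$, except that $\alpha=0$ will mean that $\delta_p\in(0,1)$ is constant. A tighter passband reduces to this case, because $1-H(\omega+\pi)$ exchanges the bands and changes the count by at most one. Put

$$N=\log(1/\Delta),\qquad L=N/\Delta,\qquad \rho=1-\omega_c/\pi,$$

$$a=\alpha-\tfrac12,\quad b=\beta-\tfrac12,\quad d=\beta-\alpha,\quad \gamma=\min(\alpha,b),\quad \tau=b-\gamma .$$

Constants $C$ do not depend on $\Delta$. We write $z=x+iy$ and $y_-=\max(-y,0)$.

### 2.1. Profiles

Let $P_y$ denote convolution with the Poisson kernel $y/\pi(x^2+y^2)$, and let

$$\Lambda f(x)=\lim_{y\downarrow0}\frac{f(x)-P_yf(x)}{y}=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(x)-f(x')}{(x-x')^2}\,dx'.$$

For Lipschitz $f$ of compact support the limit exists in $L^2$.

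For $\alpha>0$, a *profile* is a compactly supported Lipschitz function $\psi:\mathbb R\to[0,b]$ with $\psi(0)=b$ and

$$\Lambda\big[\psi+(\psi-\tau)_+\big]\le1\quad\text{a.e. on }\{\psi>\tau\}.\tag{3}$$

It describes the logarithmic envelope, at time $Lx$, of the part of the impulse response near the band edge. Define

$$c(p)=\begin{cases}\rho p/d,&0\le p\le d,\\ 1,&p>d,\end{cases}\qquad\qquad \Phi=\inf_{\text{profiles }\psi}\int c(\psi(x))\,dx .$$

The quantity $c(\psi)$ will be the local density of taps.

Condition (3) has an equivalent form. Set

$$U(z)=\begin{cases}P_y\psi(x)-b,&y\ge0,\\ P_{|y|}(\psi-\tau)_+(x)-\gamma+|y|,&y<0.\end{cases}\tag{4}$$

This function is continuous across $\{\psi>\tau\}$, and the jump of $\partial_yU$ there is $1-\Lambda[\psi+(\psi-\tau)_+]$. So (3) holds exactly when $U$ is subharmonic near $\{\psi>\tau\}$.

### 2.2. Main Results

**Theorem 1** *Let $0<\alpha<\beta$ and $\beta>1/2$. Then $\limsup_{\Delta\to0}s(\Delta)/L\le\Phi$. If $\alpha\le1/2$, or if $\omega_c/\pi$ is irrational, then $s(\Delta)/L\to\Phi$.*

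**Theorem 2** *Let $0\le\alpha\le1/2<\beta$. For every $\omega_c\in(0,\pi)$,*

$$\lim_{\Delta\to0}\frac{s(\Delta)}L=\frac{\rho}{\beta-\alpha}\times\begin{cases}\pi b^2,&b\le\alpha,\\[2pt] (b-\alpha)^2(1+\sec\theta)^2/\pi,&b>\alpha,\end{cases}$$

*where $\theta\in[0,\pi/2)$ solves $\tan\theta-\theta=\pi\alpha/(b-\alpha)$.*

Formula (2) is the case $\alpha=0$. For $\alpha>1/2$ we do not have $\Phi$ in closed form, but the extra attenuation becomes free as the stopband narrows.

**Theorem 3** *If $1/2<\alpha<\beta$, then $4a\le\Phi\le4a+C\sqrt\rho$, where $C$ depends only on $\alpha$ and $\beta$.*

By contrast, for small $\Delta$ every filter satisfying (1) has length $\ell\ge c_0\beta L$, with $c_0>0$ absolute. Indeed, let $M_0=\max|H|$. Some point $\omega_1$ of a closed transition band has $|H(\omega_1)|\ge(1-\delta_p)M_0/2$: take the maximum point if it lies there, and a passband edge otherwise. After centering the filter,

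$$\log|H(z)/M_0|\le \ell|y|/2-(\beta N-C)\,P_{|y|}\mathbf 1_{\rm stopband}(x).$$

Averaging over the circle $|z-\omega_1|=\Delta$ gives the claim. Thus in Theorem 2 the limiting ratio of taps to shortest length is $O(\rho)$.

All these results are asymptotic. We give no rate of convergence, and make no claim about filters of a particular size.

## 3. THE DESIGN ALGORITHM

### 3.1. The Algorithm

Let $\alpha>0$. Fix a profile $\psi$ and a small $\eta>0$. Section 3.2 supplies constants $\kappa$ and $X$. Choose integers with $\omega_c/\pi-\eta\le k_0/Q_0<\omega_c/\pi$, and put

$$Q=Q_0\lceil N\rceil^2,\qquad B=\lceil\Delta^{-\kappa}\rceil,\qquad L_1=(1+3\eta)L.$$

For $0<p\le d$, call an integer $n$ *$p$-marked* if $n\bmod Q_0\notin\{1,\dots,k_0\}$ and $n\bmod Q\le pQ/d$. Identify $n$ with $x=n/L_1$.

**Burst Algorithm**

1. Select all $n$ with $|x|<\eta$. Split $\eta\le|x|\le X$ into a fixed number of intervals on which $\psi$ varies by at most $\kappa$. On each, let $p=\min\psi$.
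2. If $p>d$, select the whole interval.
3. If $0<p\le d$, cut the interval into blocks of $B$ integers. For each block draw an independent uniform shift $j$ modulo $Q$, and select $n$ if $n+j$ is $p$-marked. Also select the first and last $\lceil\eta B\rceil$ points of each block, and any incomplete block.
4. Select each remaining $n$ with $|x|\le X$ independently with probability $1/N$.
5. Find coefficients on the selected set by linear programming.

**Theorem 4** *Fix $0<\alpha<\beta$ with $\beta>1/2$, any $\omega_c$, a profile $\psi$, and a small $\eta$. The algorithm runs in time polynomial in $1/\Delta$. With probability tending to one as $\Delta\to0$, it returns a filter of length $O(L)$ satisfying (1) with at most $\big(\int c(\psi)+C_\psi\eta\big)L$ taps. Here $C_\psi$ does not depend on $\eta$.*

This gives the upper bound in Theorem 1. The count is immediate: the marked integers have density at most $(\rho+\eta)p/d+o(1)$, their period is $Q=o(B)$, and Step 4 adds $O(L/N)$ points with probability tending to one. It remains to prove that Step 5 is feasible.

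### 3.2. A Dense Prototype

Let $Z=\{x:\psi(x)\le\tau\}$ if $\tau>0$, and $Z=\emptyset$ if $\tau=0$. The function $U$ of (4) is subharmonic on $\Omega=\mathbb C\setminus Z$. (If $\tau=0$, the sub-mean inequality holds at the zeros of $\psi$ because $U$ is minimal there.) Also $U\le y_-$, and both boundary values of $U$ on $Z$ are at most $-\alpha$.

Take $\eta$ so small that $|x|\ge2\eta$ on $Z$. The window $Y(z)=e^{i\eta z}\sin(\eta z)/(\eta z)$ satisfies

$$|Y(z)|\le e^{2\eta y_-}\min\{1,1/|\eta z|\}.$$

Choose $\kappa\in(0,\frac1{10})$ with $|Y(x)|\le e^{-7\kappa}$ for real $|x|\ge\eta$. Then choose $\varepsilon<\eta$ so small that:

- $|Y(z)|\le e^{-6\kappa}$ for $|x|\ge\eta$ and $|y|\le2\varepsilon$;
- within either half-plane, $U$ varies by at most $\kappa$ over distances up to $2\varepsilon$.

Hörmander's theorem [13, Thm. 4.4.2] states that, for $\varphi$ subharmonic on an open set in $\mathbb C$, the equation $\bar\partial k=g$ has a solution with

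$$\int|k|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$$

whenever the right side is finite. Apply it on $\Omega$ with $\varphi=2NU$ and $g=\bar\partial\chi_0/(z-i\varepsilon)$. Here $\chi_0$ is a fixed cutoff supported in $|z-i\varepsilon|<\varepsilon/2$ and equal to one near $i\varepsilon$. Then $f=\chi_0-(z-i\varepsilon)k$ is holomorphic on $\Omega$, and $f(i\varepsilon)=1$. Since $U\ge-\kappa$ on the support of $\chi_0$, the mean value inequality gives

$$|f(z)|\le C(1+|z|)^3\exp\Big(N\kappa+N\sup_{|z'-z|\le\varepsilon/4}U(z')\Big)\qquad\text{if }\operatorname{dist}(z,Z)\ge\varepsilon/3.$$

Define the envelope $E(z)=f(z+i\varepsilon)Y(z)^{\lceil N\rceil}$. Then $E(0)=1$. Writing $\delta(z)=\operatorname{dist}(z+i\varepsilon,Z)$, we have

$$|E(x)|\le C(1+|x|)^3\Delta^{b-\psi(x)+4\kappa}\qquad(x\text{ real},\ |x|\ge\eta),\tag{5}$$

$$|E(z)|\le C(1+|z|)^{-1}\Delta^{\alpha+4\kappa}\qquad(\varepsilon/3\le\delta(z)\le2\varepsilon/3),\tag{6}$$

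$$|E(z)|\le\Delta^{-C}(1+|z|)^3\min\{1,|\eta z|^{-N}\}\,e^{(1+2\eta)(N+1)y_-}\qquad(\delta(z)\ge\varepsilon/3).\tag{7}$$

In (6), four factors of $Y$ are used for the decay.

Integrating along the real line indented above $0$, set

$$K(\omega)=\frac i{2\pi}\int E(z)e^{-i\omega L_1z}\,\frac{dz}z .$$

This function has three properties.

- For $\omega\le0$, closing the contour upward gives $K(\omega)=0$.
- For $\omega>0$, moving the contour to $y=-\varepsilon/2$ gives $|K(\omega)-1|\le\Delta^{-C}e^{-\omega L_1\varepsilon/2}$.
- For $\omega\ge\Delta$, we have $|K(\omega)-1|\le C\Delta^{\alpha+4\kappa}$.

For the third, multiply the integrand by a cutoff with bounded gradient that vanishes for $\delta\le\varepsilon/3$ and equals one for $\delta\ge2\varepsilon/3$. Apply the Cauchy–Pompeiu formula in the lower half-plane. By (7) there is no contribution from infinity, since $\omega L_1\ge(1+3\eta)N$. The pole contributes $1$, and (6) bounds the area term.

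With $\omega_s=\omega_c+\Delta/2$, define the prototype

$$h_0(t)=-\frac{\operatorname{Im}\big[e^{-i\omega_st}E(t/L_1)\big]}{\pi t}.$$

Its Fourier transform is $K(\omega_s+\omega)+\overline{K(\omega_s-\omega)}-1$. By Poisson summation, the sequence $h_0(n)$ satisfies (1) with errors $o(\delta_p)$ and $o(\delta_s)$. By (7), there is a constant $X$ such that $\sum_{|n|>XL_1}|h_0(n)|\le\Delta^{\beta+1}$. Discard these terms.

### 3.3. Masking and Thinning

**Lemma 1** *For fixed $0<p\le d$ and small $\Delta$, there is a sequence $m(n)=1+\sum_{k\ge1}m_ke^{2\pi ikn/Q}$, all of whose frequencies $2\pi k/Q$ are below $2\omega_c-1/C$, such that $|m(n)|\le C\Delta^{p-d-\kappa}$ for all $n$ and $|m(n)|\le C\Delta^p$ for unmarked $n$.*

*Proof.* Consider the arc $\{e^{2\pi it}:0\le t\le p/d\}$. Since $p/d>p/(d+\kappa)$, there is a smooth function of mean zero on the unit circle that is less than $d-p+\kappa$ everywhere and less than $-p$ off the arc. Take the outer function with this log-modulus. A long Taylor section $\Pi$ of it satisfies $\Pi(0)=1$, $|\Pi|\le e^{d-p+\kappa}$ on the circle, and $|\Pi|\le e^{-p}$ off the arc. Set

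$$m(n)=\Pi(e^{2\pi in/Q})^{\lceil N\rceil}\prod_{l=1}^{k_0}\big(1-e^{2\pi i(n-l)/Q_0}\big).$$

The highest frequency is $2\pi k_0/Q_0+O(1/N)$, and both bounds follow. ∎

For each block of Step 3, take a bump $\chi$ with values in $[0,1]$, supported in the block and equal to one off its two end pieces. All these bumps are dilated translates of one smooth function. Add to $h_0$ the term

$$-\frac{\chi(n)}{\pi n}\operatorname{Im}\Big[e^{-i\omega_sn}E(n/L_1)\big(m(n+j)-1\big)\Big].\tag{8}$$

*Stopband.* The term (8) is a sum of carriers at frequencies $\pm(-\omega_s+2\pi k/Q)$, all at distance at least $2\pi/Q$ from the stopband. By (7) and Cauchy's estimates, the $l$-th derivatives of their amplitudes are at most $C_l\Delta^{-C}B^{-l}$. The total stopband response of all the terms (8) is therefore at most $C_l\Delta^{-C}(Q/B)^l$. This is $o(\delta_s)$ for large $l$.

*Passband.* The $O(L/B)$ terms (8) are independent and have mean zero. On their supports $|E|\le C\Delta^{b-p+3\kappa}$ by (5), and $1/|n|\le C\Delta$. So each has $\ell_1$ norm at most $CB\Delta^{1+a+2\kappa}$. Apply Hoeffding's inequality on a grid of $O(L)$ frequencies, and Bernstein's inequality between grid points. With probability tending to one, the total response is everywhere at most

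$$C\sqrt{NL/B}\;B\Delta^{1+a+2\kappa}=O(N\Delta^{\alpha+3\kappa/2})=o(\delta_p).$$

*Remaining coefficients.* At a point not selected in Steps 1–3, either $p=0$, or $E$ has been replaced by $Em$ at an unmarked position. In both cases the coefficient is at most $C\Delta^{1+b+3\kappa}$. Multiply it by $N$ if Step 4 selects it, and delete it otherwise. The same argument bounds the resulting error by

$$CN\sqrt{NL}\,\Delta^{1+b+3\kappa}=O(N^2\Delta^{\beta+3\kappa})=o(\delta_s).$$

### 3.4. Computational Cost

With probability tending to one, the selected set thus supports a filter with errors $o(\delta_p)$ and $o(\delta_s)$ and with coefficients at most $\Delta^{-C}$. In Step 5, impose this coefficient bound. Also bound the real and imaginary parts of the error by half the tolerance on a frequency grid. Since $|H'|\le\Delta^{-C'}$, a grid of size polynomial in $1/\Delta$ ensures (1). The linear program is feasible and has polynomial size, which proves Theorem 4. ∎

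## 4. OPTIMALITY OF THE ALGORITHM

We now prove the lower bounds, allowing $\alpha=0$. Take optimal filters $h$ along a sequence $\Delta\to0$ on which $s(\Delta)/L$ tends to its lower limit $s_0$, which we may assume finite. We pass to subsequences freely.

### 4.1. The Band Edge

Let $\xi=\Delta/N$, $\sigma=\Delta/2+\xi$ and $h_1(n)=h(n)\sin\xi n$. The response

$$H_1(\omega)=\frac{H(\omega-\xi)-H(\omega+\xi)}{2i}$$

is bounded by $\delta_p$ for $|\omega|\le\omega_c-\sigma$, and by $\delta_s$ for $\omega_c+\sigma\le|\omega|\le\pi$. Let $f(t)$ and $r(t)$ be the integrals of $H_1(\omega)e^{i\omega t}/2\pi$ over $|\omega|\le\omega_c+\sigma$ and $|\omega|\le\omega_c-\sigma$, respectively. Let

$$v(t)=\frac1{2\pi}\int_{-\sigma}^{\sigma}H_1(\omega-\omega_c)e^{i\omega t}\,d\omega,\qquad M=\sup_{\mathbb R}|v|.$$

On the real line, $f=r+2\operatorname{Re}(e^{-i\omega_ct}v)$. The integral for $v(0)$ telescopes to two integrals of $H$ over intervals of length $2\xi$, one in each band. Hence

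$$M\ge\xi(1-\delta_p-\delta_s)/2\pi\ge\Delta/(CN).\tag{9}$$

Parseval's identity gives

$$\sum_n|h_1(n)-f(n)|^2\le\delta_s^2,\qquad \sum_n|r(n)|^2=\int|r|^2\le\delta_p^2.$$

Let $S$ consist of the positions of the taps, together with the at most $2/\Delta=o(L)$ integers where $|h_1-f|>\Delta^{\beta+1/2}$ or $|r|>\Delta^{\alpha+1/2}$. Put $A_s=N^2M\Delta^b$ and $A_p=N^2M\Delta^a$. By (9),

$$|f(n)|\le CA_s/N,\qquad |\operatorname{Re}(e^{-i\omega_cn}v(n))|\le CA_p/N\qquad(n\notin S).\tag{10}$$

Let $F(z)=e^{i(\omega_c+\sigma)z}f(z)$ and $V(z)=e^{i\sigma z}v(z)$. Both are bounded in the upper half-plane, and $|V(z)|\le Me^{2\sigma y_-}$. The difference $F-V$ comes from the passband and the other edge, so

$$|F(z)-V(z)|\le\frac{\delta_p}{2\pi y}+Me^{-2\omega_cy}\le CNM\Delta^\alpha\qquad(y\ge1/\Delta).\tag{11}$$

Fix a small $\eta>0$. We claim that for some real $t_0$,

$$|F(t_0+i\eta L)|\ge Me^{-\eta N}/(C\sqrt N).\tag{12}$$

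Let $\chi$ be the trapezoid equal to one on $[0,2\sigma]$, with ramps of width $\Delta/N^2$. Filtering $F$ by $\chi$ gives $V+O(\Delta/N^2)$, whose supremum is at least $M/2$. The same function results from filtering $F(\cdot+i\eta L)$ by $J(\omega)=\chi(\omega)e^{\omega\eta L}$. The kernel of the latter filter has $L^1$ norm at most $C(\|J\|_2\|J'\|_2)^{1/2}\le C\sqrt Ne^{\eta N}$. This proves (12).

### 4.2. Passing to the Limit

Define

$$u_\Delta(z)=\max\Big\{\frac1N\log\frac{|F(t_0+Lz)|}M,\,-b\Big\},\qquad w_\Delta(z)=\max\Big\{\frac1N\log\frac{|V(t_0+Lz)|}M,\,-\gamma\Big\},$$

$$\psi_\Delta(x)=\frac1N\log^+\frac{|f(t_0+Lx)|}{A_s},\qquad \mu_\Delta=\frac1L\sum_{n\in S}\delta_{(n-t_0)/L}.$$

We use the following facts [14, Thms. 3.2.12–13]. A locally bounded sequence of subharmonic functions has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. The pointwise upper limit is at most this function, and the restrictions to a line segment converge weakly. The last two facts together give $L^1$ convergence on the segment.

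So we may assume that $u_\Delta\to u$ in the upper half-plane and $w_\Delta\to w$ in $\mathbb C$. The $\psi_\Delta$ are uniformly bounded, since $|f|\le2M+1$. Let $\psi$ and $\phi$ be weak-* limits of $\psi_\Delta$ and $\mathbf 1_{\{\psi_\Delta>0\}}$. Let $\mu$ be a vague limit of $\mu_\Delta$. Its mass is at most $s_0$.

From (11), (12) and the Poisson bound for $\log|F|$ we obtain

$$-b\le u\le0,\qquad u(i\eta)\ge-\eta,\qquad u(z)+b\le P_y\psi(x),\tag{13}$$

$$w\le y_-\ \text{ in }\mathbb C,\qquad w=\max(u,-\gamma)\ \text{ for }y>0.\tag{14}$$

Outside a set of $t$ of measure $1/\Delta=o(L)$ we have $|f|\le2|v|+A_p$. At the corresponding points $x$, this gives $\psi_\Delta\le d\,\mathbf 1_{\{\psi_\Delta>0\}}+(w_\Delta+a)_++o(1)$. Hence

$$\psi\le d\,\phi\quad\text{a.e. on }\{x:w(x)\le-a\}.\tag{15}$$

### 4.3. Counting the Taps

Let $\mathbf v$ be an entire function with values in $\mathbb C$ or $\mathbb C^2$, with $|\mathbf v(z)|\le\Delta^{-C}e^{\sigma'|y|}$. Fix $R>1$. For real $t$ with $|\mathbf v(t)|>1$, let $q_t$ be holomorphic in $|z-t|<R$, with real part the harmonic extension of $\log^+|\mathbf v|$ from the boundary circle. Put

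$$\mathbf v_t=\mathbf ve^{-q_t},\qquad D(t)=-\log|\mathbf v_t(t)|.$$

Then $|e^{-q_t}|\le1$, $|\mathbf v_t|\le1$ and $D\ge0$. For a fixed compactly supported Lipschitz function $g\ge0$, write $g_L(t)=g((t-t_0)/L)$.

**Lemma 2** $\displaystyle\int_{\{|\mathbf v|>1\}}g_L(t)\big(D(t)-2\sigma'R/\pi\big)\,dt\le CN^2=o(L).$

*Proof.* Let $p=\log^+|\mathbf v|$ on $\mathbb R$. In each half-plane, $\log^+|\mathbf v(z)|\le P_{|y|}p(x)+\sigma'|y|$. Averaging over the circle gives

$$D\le k*p-p+2\sigma'R/\pi,$$

where $k$ is an even probability density with $\int_{|t|>T}k\le C/T$. Off $\{|\mathbf v|>1\}$ we have $k*p-p\ge0$. The integral in question is therefore at most

$$\int g_L\,(k*p-p)=\int p\,(k*g_L-g_L)\le CN\int k(t)\min(|t|,L)\,dt\le CN\log L.\qquad∎$$

**Lemma 3** *We have $\mu\ge\rho\,\phi\,dx$.*

*Proof.* Take $\mathbf v=f/A_s$ and $\sigma'=\omega_c+\sigma$. Let $l(t)=\log^+(R/\max(|t|,1))$. We claim that for small $\Delta$,

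$$D(t)\ge\sum_{n\notin S}l(n-t)-1\qquad\text{whenever }|f(t)|>A_s.$$

Suppose not. Pass to a sequence of counterexamples along which the relevant offsets $n-t$ converge, and along which $\mathbf v_t(t+\cdot)$ converges by Montel's theorem. The limit is bounded by one. By (10) it vanishes at each limiting offset $x_j$ inside the disc. Its modulus at $0$ is thus at most $\prod|x_j|/R\le\exp(-\sum l(x_j))$, a contradiction.

The function $l$ is unimodal, with integral $2R-2$ and maximum $\log R$. So $\sum_nl(n-t)\ge2R-2-\log R$, and the claim gives

$$\sum_{n\in S}l(n-t)\ge2R-3-\log R-D(t).$$

Multiply by $g_L/(2RL)$, integrate over $\{|f|>A_s\}$, and use Lemma 2. In the limit,

$$\int g\,d\mu\ge\Big(1-\frac{\omega_c}\pi-\frac{3+\log R}{2R}\Big)\int g\phi .$$

Let $R\to\infty$. ∎

**Lemma 4** *If $a>0$ and $\omega_c/\pi$ is irrational, then $\mu\ge\mathbf 1_{\{w>-a\}}\,dx$.*

*Proof.* Fix an integer $J\ge2$. For $\mathbf c\in\mathbb C^2$ write $T_n\mathbf c=c_1e^{-i\omega_cn}+c_2e^{i\omega_cn}$. Since $\sin k\omega_c\ne0$ for $0<k<J$, there is $\epsilon\in(0,1)$ with the following property. If $|\mathbf c|\ge1/2$, then at most one of any $J$ consecutive integers has $|T_n\mathbf c|\le\epsilon$.

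Apply Lemma 2 to $\mathbf v(z)=(v(z),\overline{v(\bar z)})/A_p$, with $R=4J/\epsilon$ and $\sigma'=\sigma\to0$. It shows that $D\le\log2$ on $\{|\mathbf v|>1\}$, except on a set of $g_L\,dt$-measure $o(L)$.

At a non-exceptional $t$, put $\mathbf c=\mathbf v_t(t)$, so that $|\mathbf c|\ge1/2$. For $n\in(t,t+J]$, Schwarz's lemma gives $|\mathbf v_t(n)-\mathbf c|\le\epsilon/2$. If $n\notin S$, then (10) gives $|T_n\mathbf c|\le C/N+\epsilon/\sqrt2\le\epsilon$. Hence $(t,t+J]$ contains at least $J-1$ points of $S$.

Integrate this count against $g_L/(JL)$. Since $w_\Delta\to w$ locally in measure on $\mathbb R$, and $-a>-\gamma$, we obtain

$$\int g\,d\mu\ge(1-1/J)\int_{\{w>-a\}}g .$$

Let $J\to\infty$. ∎

If $a\le0$, the set $\{x:w(x)>-a\}$ is empty by (14). So if $\alpha\le1/2$ or $\omega_c/\pi$ is irrational, Lemmas 3 and 4 and (15) give $\mu\ge c(\psi)\,dx$. Therefore

$$\int c(\psi)\,dx\le s_0.\tag{16}$$

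In particular, $\psi$ is integrable.

### 4.4. From the Limit to a Profile

Suppose that $\alpha>0$. The function $\psi$ need not be a profile, so we regularize it.

There is a Lipschitz function of $p$ lying between $c((p-\eta)_+)$ and $c(p)$, and $P_\varepsilon\psi\to\psi$ in $L^1$. So we can choose $\varepsilon<\eta$ with

$$\int c\big((P_\varepsilon\psi-\eta)_+\big)\le s_0+\eta .$$

Let $K$ be a positive Lipschitz constant for $P_\varepsilon\psi$. Set

$$u_1(z)=\sup_{t\in\mathbb R}\big[u(z+i\varepsilon+t)-K|t|\big]-\eta\qquad(y>-\varepsilon),$$

and define $w_1$ on $\mathbb C$ from $w$ in the same way. Locally the suprema run over a compact range of $t$, so both functions are subharmonic.

The function $\psi_1=(b+u_1|_{\mathbb R})_+$ is Lipschitz. By (13) it is at most $(P_\varepsilon\psi-\eta)_+$, so it has compact support. By (13) and the maximum principle, its maximum $b_1$ lies in $[b-2\eta,b]$. Translate so that the maximum is attained at $0$.

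With $\lambda=1+\sqrt\eta$, set

$$u_2(z)=\max\{\lambda(u_1(z/\lambda)+b-b_1),-b\},\qquad w_2(z)=\max\{\lambda(w_1(z/\lambda)+b-b_1),-\gamma\}.$$

For small $\eta$ we have $\lambda b_1\ge b$ and $\lambda(\gamma-2\eta)\ge\gamma$. The first inequality shows that $\psi_2=b+u_2|_{\mathbb R}$ satisfies

$$\psi_2(\lambda x)=\big(b-\lambda(b_1-\psi_1(x))\big)_+\le\lambda\psi_1(x).\tag{17}$$

The second, with (14), gives $w_2=\max(u_2,-\gamma)$ for $y\ge0$. Also $w_2\le C+y_-$.

Form $U$ from $\psi_2$ by (4). The Poisson bound gives $u_2\le U$ above the axis and $w_2\le U$ below it. Near $\{\psi_2>\tau\}$ we have $U>-\gamma$, so there $w_2\le U$, with equality on the axis. Hence $U$ inherits the sub-mean inequality from $w_2$ at those points of the axis, and $\psi_2$ is a profile.

If $\psi_1(x)\le d$, then $\psi_2(\lambda x)\le d$. For $a\le0$ this holds because $b\le d$. For $a>0$ it holds because $b-\lambda(a-2\eta)\le d$ when $\eta$ is small. Together with (17), this gives $c(\psi_2(\lambda x))\le\lambda c(\psi_1(x))$. Therefore $\Phi\le\lambda^2(s_0+\eta)$. Letting $\eta\to0$ proves Theorem 1. ∎

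### 4.5. Constant Passband Ripple

Let $\alpha=0$, and write $\int\psi=2bT$. For $\varepsilon<\eta$, the function $u(\cdot+i\varepsilon)+b$ takes values in $[0,b]$ and has integral at most $2bT$. Among such functions, $b\mathbf 1_{[-T,T]}$ has the largest Poisson integral on the imaginary axis. Letting $\varepsilon\to0$ and using (13), we get

$$b-\eta\le\frac{2b}\pi\arctan\frac T\eta,\qquad\text{that is,}\qquad T\ge\eta\cot\frac{\pi\eta}{2b}.$$

Here $\psi\le d=\beta$, so (16) reads $s_0\ge2\rho bT/\beta$. Letting $\eta\to0$ gives

$$s_0\ge\frac{4\rho b^2}{\pi\beta}.\tag{18}$$

## 5. EVALUATION OF THE CONSTANT

### 5.1. Symmetrization

Let $\psi$ be a profile. Put $W=(\psi-\tau)_+$, $m=\min(\psi,\tau)$ and $\Psi=2W+m$. Let $2T_0$ be the measure of $\{\psi>\tau\}$, and let a star denote symmetric decreasing rearrangement.

For $r\le T_0$, let $I\subset\{\psi>\tau\}$ be a set of measure $2r$ on which $\psi$ is largest. Then $\int_I\Psi=\int_{-r}^r\Psi^*$. Riesz's rearrangement inequality [16, Thm. 3.7] gives $\int_IP_y\Psi\le\int_{-r}^rP_y\Psi^*$. Hence

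$$\int_{-r}^r\Lambda\Psi^*\le\int_I\Lambda\Psi\le2r.$$

By superposition,

$$\int g\,\Lambda\Psi^*\le\int g\tag{19}$$

for every symmetric decreasing $g\in L^2$ supported in $[-T_0,T_0]$.

For $T\le T_0$, define on $[-T,T]$

$$R(x)=\sqrt{T^2-x^2},\qquad G(x)=\frac1\pi\log\frac{T+R(x)}{|x|},$$

and extend both by zero. Their Poisson integrals are $\operatorname{Re}R(z)-y$ and $\pi^{-1}\log|(T+R(z))/z|$, where $\operatorname{Re}R(z)>0$. Differentiating in $y$ gives

$$\Lambda R=1-\frac{|x|\,\mathbf 1_{|x|>T}}{\sqrt{x^2-T^2}},\qquad \Lambda G=\delta_0-\frac{T\,\mathbf 1_{|x|>T}}{\pi|x|\sqrt{x^2-T^2}}.$$

Also $\int R=\pi T^2/2$ and $\int G=T$.

### 5.2. Proof of Theorem 2

Let $0<\alpha\le1/2$. Then $b\le d$, so $\Phi=(\rho/d)\inf\int\psi$.

*Lower bound.* For $k\ge1$, the function $g=\pi kTG-R$ is symmetric decreasing, since $g'=(x^2-kT^2)/(xR)$ on $(0,T)$. We have $\Lambda g=\pi kT\delta_0-1-\nu$, where

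$$\nu(x)=\frac{kT^2-x^2}{|x|\sqrt{x^2-T^2}}\,\mathbf 1_{|x|>T}.$$

Since $2\psi=\Psi+m$ and $\Psi^*(0)=2\gamma+\tau$, inequality (19) gives

$$2\int\psi\ge\pi kT(2\gamma+\tau-T)+\frac{\pi T^2}2+\int m^*-\int\nu\Psi^*.\tag{20}$$

We claim that for some $\theta\in(0,\pi/2]$,

$$\int\psi\ge\frac{\pi T^2}4+\tau T\cot\frac\theta2,\qquad T=2\gamma+\frac{2\tau\theta}\pi.\tag{21}$$

If $T_0\ge2\gamma+\tau$, take $T=2\gamma+\tau$ and $k=1$. Then $\nu\le0$, and (20) gives (21) with $\theta=\pi/2$.

Otherwise take $T=T_0$ and $k=1/(1-\cos\theta)$. Then $\nu>1$ exactly for $T<|x|<T/\sin\theta$, and

$$\int_T^{T/\sin\theta}\nu=kT(\pi/2-\theta)-T\cot\theta.$$

Now $m^*=\tau$ on $[-T,T]$, and $\Psi^*=m^*\le\tau$ outside. So (20) yields

$$2\int\psi\ge\pi kT\Big(2\gamma+\frac{2\tau\theta}\pi-T\Big)+\frac{\pi T^2}2+2\tau T\cot\frac\theta2 .$$

If $\tau=0$ or $T\le2\gamma$, the right side is unbounded as $\theta\to0$, which is impossible. So some $\theta\in(0,\pi/2)$ makes the bracket vanish, and (21) follows.

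For $\tau=0$, (21) says that $\int\psi\ge\pi b^2$. For $\tau>0$ we have $\gamma=\alpha$. With $t=\theta+\pi\alpha/\tau$, the right side of (21) is

$$\frac{\tau^2}\pi\,t\Big(t+2\cot\frac\theta2\Big).$$

Its derivative in $\theta$ has the sign of $\sin\theta-t\cos\theta$. The minimum is therefore at $\tan\theta=t$, where the value is $\tau^2(1+\sec\theta)^2/\pi$.

*Sharpness.* We use the fact that raising a function away from a neighborhood of $x$ lowers $\Lambda$ at $x$. For $\tau=0$, this and the formula for $\Lambda R$ show that

$$\Big(\sqrt{\big((b+\eta)^2-x^2/4\big)_+}-\eta\Big)_+\tag{22}$$

is a profile. Its integral tends to $\pi b^2$ as $\eta\to0$.

For $\tau>0$, take the minimizing $\theta$. Put $R_0=2\tau/\pi$, $T=R_0\tan\theta$ and $T_1=R_0\sec\theta$, and set

$$2W=R-R_0\arctan(R/R_0),\qquad m=\tau\mathbf 1_{[-T_1,T_1]}.$$

The function $W$ is Lipschitz and positive on $(-T,T)$, with maximum $W(0)=\alpha$. Consider

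$$\tau+\operatorname{Re}\big[R(z)-R_0\arctan(R(z)/R_0)\big].$$

It is harmonic off the real rays $|x|\ge T$ and even in $y$. It differs from $|y|$ by a bounded amount, and its boundary values are $2W+m$. Hence $\Lambda(2W+m)=1$ on $(-T,T)$.

Every step leading to (21) is then an equality, so $\int(W+m)=\tau^2(1+\sec\theta)^2/\pi$. Adding short linear ramps to $m$ outside $[-T_1,T_1]$ gives profiles whose integrals approach this value. With Theorem 1, this proves Theorem 2 for $\alpha>0$.

For $\alpha=0$ the lower bound is (18). The upper bound follows by letting $\alpha\downarrow0$ in the formula just proved, because $\Delta^\alpha\le\delta_p$ for small $\Delta$. ∎

### 5.3. Proof of Theorem 3

Apply (19) with $g=G$, where $2T$ is the measure of $\{\psi>d\}$. The negative part of $\Lambda G$ has unit mass. Since $d>\tau$, we have $\Psi^*\le\Psi^*(0)-2a$ on its support. Hence $2a\le T$, and $\int c(\psi)\ge2T\ge4a$.

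For the upper bound, fix a smooth compactly supported function $m_0$ with values in $[0,1]$, equal to one near $0$. Let $W_0$ be (22) with $b$ replaced by $a$ and $x$ replaced by $(1-C_1\eta)x$. Then $2\Lambda W_0\le1-C_1\eta$ almost everywhere. For small $\eta$, put

$$\psi(x)=W_0(x)+d\,m_0(\eta x).$$

The terms $d\,m_0(\eta x)$ and $(d\,m_0(\eta x)-\tau)_+$ together contribute at most $2d\eta\|\Lambda m_0\|_\infty$ to the left side of (3). So $\psi$ is a profile if $C_1=2d\|\Lambda m_0\|_\infty$. Its cost is at most $4a+C\eta+C\rho/\eta$. Taking $\eta$ to be a small multiple of $\sqrt\rho$ completes the proof. ∎
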